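# Instance-Optimal Planning in Large POMDPs via Optimistic Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing an $\epsilon$-optimal strategy from a class $\Pi$ in an arbitrary POMDP requires, in the worst case, an amount of simulation exponential in the horizon $H$. We give a planner that is nearly optimal in *each POMDP separately*. Suppose that some correct planner, perhaps designed for this very POMDP and free to branch the simulation, stops after $n$ simulator calls. Ours knows nothing about the POMDP, uses only partially observable episodes, and stops after $\tilde O\big((n+H/\epsilon)\log|\Pi|/\epsilon\big)$ of them. We assume that expected rewards stay a constant fraction $\sigma$ below their known bound, and that the competitor's tolerance is a constant factor below $\sigma\epsilon$. If the transitions have no atoms, the competitor may even see and set the hidden state. For two-action classes of VC dimension or pseudo-dimension $d$, the factor $\log|\Pi|/\epsilon$ becomes $Hd/\epsilon^2$. We also show that the factor $\log|\Pi|/\epsilon$ is optimal up to logarithms, that the threshold $\sigma\epsilon$ is exact, and that the condition on atoms cannot be dropped.

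## 1 Introduction

When a partially observable Markov decision process (POMDP) is too large to write down, it is natural to simulate it and search a restricted class $\Pi$ of strategies. Kearns, Mansour and Ng [6] showed that this requires no assumption on the POMDP. Their *trajectory trees* play the part of labeled examples in supervised learning, and the number of trees needed is governed by the VC dimension of $\Pi$. Each tree, however, costs about $2^H$ simulator calls. They asked which calls a planner ought to make, and suggested that a good search might leave most of each tree unbuilt.

Later work has determined much about the worst case over environments, both with a simulator [5] and without one [8]. The cost in a *given* environment has been harder to understand. A natural candidate for it is coverability [16], but Krishnamurthy, Li and Sekhari [7] proved an exponential lower bound at constant coverability.

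Our question is the following: can one planner match, in every POMDP, the best correct planner for that POMDP? This is *instance optimality* in the sense of Fagin, Lotem and Naor [4], and its classical example is the optimal efficiency of A\* [3]. The benchmark is demanding. A planner written for one POMDP can have the answer built in, together with the cheapest experiment that confirms it. It only has to verify, whereas we have to discover. Two obvious methods fall short by exponential factors: treating strategies as separate bandit arms can lose a factor of $|\Pi|$, and building full trees can lose a factor of about $2^H$.

Results of this kind are known for contextual bandits [9], for deterministic tabular MDPs [13], and for regret when a model class of bounded complexity is given [15]. Refined instance-dependent bounds are also known for stochastic tabular MDPs [10] and for optimistic open-loop planning [2]. Within their settings, these results can be sharper than ours in $\epsilon$. We know of none that covers arbitrary dynamics together with arbitrary strategy classes.

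In this paper we show that discovery costs little more than verification. We first extract from any correct planner a *certificate*, a weighting of histories on which no strategy looks much better than the true optimum (Section 3). We then show that an optimistic planner that reuses its trajectories pays for little more than the smallest certificate, although it never identifies one (Section 4). The resulting bound is essentially the number of trees in [6] times the cost of the best planner for the POMDP at hand, which replaces the tree size $2^H$. A second method attains the optimal ratio for finite classes (Section 5), and lower bounds show that our hypotheses are needed (Section 6).

Both methods use only episodes from the start state. Kearns, Mansour and Ng found that such weak simulation gives essentially their worst-case bound. Our results give a comparable statement for each POMDP separately. All bounds concern the amount of simulation rather than computation.

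## 2 Preliminaries

Fix a finite **action set** $A$, an observation space, a **horizon** $H$, and known **reward caps** $c_1,\ldots,c_H\ge0$ that sum to 1.[^1] A **POMDP** $M$ has a start state $s_0$ and an arbitrary state space, layered by time. Action $a$ in state $s$ at step $t$ produces a reward $r_t\in[0,c_t]$, an observation and a next state, drawn from a joint distribution that depends on $(s,a)$. The **loss** at step $t$ is $y_t=c_t-r_t$. A **strategy** maps observable histories to distributions over actions.

A **node** of depth $t$ is an observable history ending in an action,
$$x=(a_1,r_1,o_1,\ldots,a_{t-1},r_{t-1},o_{t-1},a_t).$$
We write $\pi(x)$ for the product of the probabilities that $\pi$ gives to the actions in $x$. Playing a fixed action string blindly induces a distribution on nodes. Let $P$ be the sum of these distributions over all strings of lengths $1,\ldots,H$. Integrals over nodes are always with respect to $P$. If $x_1,\ldots,x_H$ are the nodes of an episode under $\pi$, then $\mathbf E\sum_t g(x_t)=\int g\pi$ for every $g\geq 0$.

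Let $\rho(x)=\mathbf E[r_t\mid x]$ and $\ell(x)=c_t-\rho(x)$; these do not depend on the strategy. The value and the expected loss of $\pi$ are
$$V(\pi)=\int\rho\pi,\qquad L(\pi)=\int\ell\pi=1-V(\pi).$$
For a class $\Pi$, put $opt=\sup_{\pi\in\Pi}V(\pi)$ and $L^*=1-opt$. We say that $M$ has **headroom** $\sigma\in(0,1]$ if $\rho(x)\le(1-\sigma)c_t$ at every node of every depth $t$.[^2] Equivalently,
$$\rho\le\frac{1-\sigma}{\sigma}\,\ell .\tag{1}$$

We distinguish three kinds of simulation. In each, one simulated step is one **call**.

- With **episodic access**, a planner runs episodes from $s_0$ and sees only observations and rewards.
- With **tree access**, it may continue the simulation from any point reached earlier, with any action and as often as it likes, still seeing only observations and rewards. This suffices to build trajectory trees.
- With **full access**, which is the generative model of [6], it may submit any state and action, and it also sees the next state.

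We call $M$ **diffuse** if none of its next-state distributions has an atom. Continuous-state systems with transition densities are diffuse.

A planner is **$\alpha$-sound** if it outputs only members of $\Pi$ and, in *every* POMDP, halts with a strategy of value below $opt-\alpha$ with probability at most $1/10$. Its **cost** on $M$ is the least $n$ such that it halts within $n$ calls with probability at least $9/10$. An **$(\alpha,n)$-rival** for $M$ is an $\alpha$-sound planner whose cost on $M$ is at most $n$. A rival has tree access, or full access if $M$ is diffuse. It may be designed with complete knowledge of $M$, and it need not halt in any other POMDP.

Our problem is to compete with every rival, using episodic access and no knowledge of $M$, $\sigma$, $\alpha$ or $n$.

## 3 Certificates for Approximate Planning

Fix a resolution $\beta\in(0,1)$, and set
$$J=1+\lceil\log_2(1/\beta)\rceil,\qquad \Lambda=\{\beta,2\beta,\ldots,2^{J-1}\beta\},$$
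$$N=10(n+H/\beta),\qquad T=L^*-\alpha-3\beta .$$

**Theorem 3.1** *If $M$ has an $(\alpha,n)$-rival, then there is a function $\nu\ge0$ on nodes, with $\int\nu\le N$, such that every $\pi\in\Pi$ has a scale $\lambda\in\Lambda$ satisfying*
$$\int\min(\ell\pi,\lambda\nu)\ \ge\ T+\lambda/2. \tag{2}$$

We call $\nu$ a *certificate*. It records where the rival looks. Wherever the rival does not look, the loss might be zero, so every strategy must incur enough loss in the places where it does look. The surplus $\lambda/2$ says that a strategy ruled out by a coarse look must be ruled out by a wide margin.

Stop the rival after $n$ calls on $M$. Let $\hat\pi$ be its output, or a fixed member of $\Pi$ if it has not halted. The expected number of calls made at nodes in a given set is a measure of total mass at most $n$. This measure has a density $\nu_1$ with respect to $P$. Indeed, all answers can be drawn in advance as a countably branching tree, and each node of that tree has a law dominated by $P$. Put
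$$\nu(x)=10\,\nu_1(x)+(10/\beta)\,\mathbf E[\hat\pi(x)].$$
Since $\int\hat\pi=H$, we have $\int\nu\le N$. We prove below that for all $\pi\in\Pi$ and all $f$ with values in $[0,1]$,
$$\int f\nu\le1\quad\Longrightarrow\quad\int(1-f)\,\ell\pi\ \ge\ L^*-\alpha-2\beta. \tag{3}$$

To deduce the theorem, we find $\lambda_0\in[0,1]$ with
$$\int\min(\ell\pi,\lambda_0\nu)\ge L^*-\alpha-2\beta+\lambda_0 .$$
If $\int_{\ell\pi>0}\nu\le1$, apply (3) to the indicator of $\{\ell\pi>0\}$ and take $\lambda_0=0$. Otherwise, as in the Neyman–Pearson lemma, there are $\lambda_0>0$ and $f$ with $\int f\nu=1$, such that $f=1$ where $\ell\pi>\lambda_0\nu$ and $f=0$ where $\ell\pi<\lambda_0\nu$. Then $\min(\ell\pi,\lambda_0\nu)=(1-f)\ell\pi+\lambda_0f\nu$, and (3) gives the inequality. Also $\lambda_0\le\int f\ell\pi\le1$. Finally, the least $\lambda\in\Lambda$ with $\lambda\geq\lambda_0$ satisfies $\lambda_0\ge\lambda/2-\beta$, which gives (2).

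### 3.1 The Case of Tree Access

Let $M^f$ behave like $M$, except that its hidden state also records the observable history, and at node $x$ it *diverts* with probability $f(x)$. On a diversion, the current step and all later steps pay their caps. The expected loss $L^f$ in $M^f$ satisfies
$$L(\pi)-\int f\pi\ \le\ L^f(\pi)\ \le\ \int(1-f)\,\ell\pi \tag{4}$$
for every strategy. The left inequality holds because $\int f\pi$ bounds the probability of a diversion.

Couple the rival's runs on $M$ and $M^f$ so that they agree until a call diverts. If $\int f\nu\le1$, then each of the following events has probability at most $1/10$.

1. The run on $M$ does not halt within $n$ calls.
2. One of its calls diverts in $M^f$. (The expected number of such calls is $\int f\nu_1$.)
3. $\int f\hat\pi>\beta$. (The mean is at most $\beta/10$.)
4. The run on $M^f$ halts with a strategy that is not $\alpha$-optimal there.

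On an outcome that avoids all four,
$$L^f(\pi)\ge L^f(\hat\pi)-\alpha\ge L(\hat\pi)-\beta-\alpha\ge L^*-\alpha-\beta .$$
Together with (4), this proves (3).

### 3.2 The Case of Full Access

Now let $M$ be diffuse. A rival that sees states would notice the history stored in the states of $M^f$. We therefore hide the history in a random choice of states, a device related to the random decoders of [5, 7].

Say that a call is *rooted* if its state is $s_0$ or was returned by an earlier rooted call. Returned states are almost surely new, so every rooted call has a well-defined node. In this case $\nu_1$ counts rooted calls only.

Grow a random tree of depth $H$ from the start state of $M^f$, with $k$ independent children for every vertex and action. Almost surely, the undiverted vertices carry distinct states of $M$. Let $M_k$ agree with $M$ except at these states. At each of them, action $a$ moves to a uniformly chosen $a$-child of the corresponding vertex, with that child's reward and observation. Diverted vertices become new states. For each outcome of the tree, $M_k$ is a POMDP, so the rival is sound in it.

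Reveal the tree only as the rival explores it. The states of unrevealed undiverted vertices have atomless conditional laws, so almost surely no unrooted call meets one. The runs on $M$ and $M_k$ can thus be coupled to agree unless a rooted call diverts or some child is drawn twice. The latter has probability at most $n^2/k$.

For each first action, the loss of a fixed strategy in $M_k$ is an average over $k$ independent subtrees, and its mean is the corresponding loss in $M^f$. Given the rival's transcript, all but $n$ of these subtrees remain independent with their original law. By Chebyshev's inequality, the losses in $M_k$ of both the fixed $\pi$ and the rival's output are within $\beta/2$ of their losses in $M^f$, with probability tending to 1 as $k\to\infty$.

For large $k$, some outcome avoids these exceptions as well as the four events above, with $M_k$ in place of $M^f$. On that outcome, $L^f(\pi)\ge L^f(\hat\pi)-\alpha-\beta\ge L^*-\alpha-2\beta$. This proves (3), and with it Theorem 3.1. ∎

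## 4 The Envelope Method

Our first method repeatedly runs the strategy against which the least loss has been recorded, and charges what it observes to every strategy that overlaps with it.

The *envelope* after $k$ rounds is $F_k(x)=\max_{i\le k}\pi_i(x)$, where $\pi_i$ is the strategy run in round $i$ and $F_0=0$. The *covered* loss and reward of $\pi$ are
$$C_k(\pi)=\int\ell\,\min(\pi,F_k),\qquad R_k(\pi)=\int\rho\,\min(\pi,F_k).$$
The method has parameters $\epsilon,\beta,m$. It keeps estimates $\hat C$ and $\hat R$ of these quantities, initially zero. Round $k$ is as follows.

1. If $\min_\pi\hat C(\pi)+\max_\pi\hat R(\pi)\ge1-\epsilon+2\beta$, halt and return a maximizer of $\hat R$.
2. Otherwise let $\pi_k$ minimize $\hat C$, and run it for $m$ episodes.
3. For each episode and each $\pi$, add $\frac1m\sum_ty_tw(x_t)$ to $\hat C(\pi)$ and $\frac1m\sum_tr_tw(x_t)$ to $\hat R(\pi)$, where
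$$w=\frac{\min(\pi,F_k)-\min(\pi,F_{k-1})}{\pi_k}\in[0,1].$$

For deterministic strategies, a node counts only in the first round whose strategy is consistent with it. This is the ownership rule of Li et al. [8], and $w$ extends it to stochastic strategies. The estimates need not be tabulated, since they can be evaluated from the stored episodes.

### 4.1 The Case of Finite $\Pi$

**Theorem 4.1** *Let $\Pi$ be a finite class of possibly stochastic strategies, let $\beta\le\epsilon/7$, and let $m=\lceil4\beta^{-2}\ln(4|\Pi|/\delta)\rceil$. In every POMDP $M$, the following hold with probability at least $1-\delta$. The envelope method halts and returns an $\epsilon$-optimal strategy. If $M$ has headroom $\sigma$ and an $(\alpha,n)$-rival with $\alpha+7\beta\le\sigma\epsilon$, then the method uses at most*
$$2NJm=O\!\left(\Big(n+\frac H\beta\Big)\,\frac{\log(|\Pi|/\delta)}{\beta^2}\,\log\frac1\beta\right)$$
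*episodes.*

The idea is that each round uses up part of the certificate, and the method halts by the time none is left.

**Proof.** An episode in round $k$ contributes $X=\sum_ty_tw(x_t)\in[0,1]$, whose conditional mean is $C_k(\pi)-C_{k-1}(\pi)$. For $|\theta|\le1$ we have $\mathbf Ee^{\theta X}\le\exp((\theta+\theta^2)\mathbf EX)$. Hence
$$\exp\big(\theta m(\hat C_k(\pi)-C_k(\pi))-\theta^2mC_k(\pi)\big)$$
is a supermartingale, and the same holds for rewards. Take $\theta=\pm\beta/2$ and note that $C_k,R_k\le1$. Ville's inequality[^3] and a union bound show that, with probability at least $1-4|\Pi|e^{-m\beta^2/4}\ge1-\delta$,
$$|\hat C_k(\pi)-C_k(\pi)|\le\beta\quad\text{and}\quad|\hat R_k(\pi)-R_k(\pi)|\le\beta\qquad\text{for all }k,\pi. \tag{5}$$
The rest of the proof uses only (5), and not the finiteness of $\Pi$.

*Correctness.* We have $opt\le1-\min\hat C+\beta$, and the output has value at least $\max\hat R-\beta$. The halting test makes the difference at most $\epsilon$.

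*Termination.* If round $k$ runs episodes, then $C_{k-1}(\pi_k)+R_{k-1}(\pi_k)<1-\epsilon+4\beta\le1-\beta$. So $\int(\ell+\rho)F_k$ exceeds $\int(\ell+\rho)F_{k-1}$ by more than $\beta$. This integral never exceeds $|A|^H$, so fewer than $|A|^H/\beta$ rounds run episodes.

*Comparison with the rival.* We claim that every round that runs episodes has
$$C_{k-1}(\pi_k)\le T. \tag{6}$$
Suppose not. Then $\min\hat C_{k-1}>T-\beta$, so $C_{k-1}(\pi)>T-2\beta$ for all $\pi$. By (1),
$$V(\pi)-R_{k-1}(\pi)\le\tfrac{1-\sigma}{\sigma}\big(L(\pi)-C_{k-1}(\pi)\big).$$
Letting $L(\pi)$ approach $L^*$ gives $\max\hat R_{k-1}\ge opt-\frac{1-\sigma}\sigma(\alpha+5\beta)-\beta$. Therefore
$$\min\hat C_{k-1}+\max\hat R_{k-1}\ \ge\ 1-\frac{\alpha+5\beta}{\sigma}\ \ge\ 1-\epsilon+2\beta,$$
and the method would have halted. This proves (6).

Let $\nu$ be the certificate. For $\lambda\in\Lambda$, put $\Phi_\lambda(k)=\int\min(\ell F_k,\lambda\nu)$. This is nondecreasing in $k$ and lies in $[0,\lambda N]$. Checking the cases $\pi_k\le F_{k-1}$ and $\pi_k>F_{k-1}$ shows that, at every node,
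$$\min(\ell F_k,\lambda\nu)-\min(\ell F_{k-1},\lambda\nu)\ \ge\ \min(\ell\pi_k,\lambda\nu)-\ell\min(\pi_k,F_{k-1}).$$
If $\lambda$ is the scale of $\pi_k$, then (2) and (6) show that $\Phi_\lambda$ grows by at least $\lambda/2$ in round $k$. Each of the $J$ scales therefore occurs at most $2N$ times. ∎

### 4.2 The Case of Infinite $\Pi$

As in [6], suppose that there are two actions $a_1,a_2$. The *pseudo-dimension* of $\Pi$ is the VC dimension of the functions $(h,u)\mapsto\mathbf 1\{u\le\Pr[\pi(h)=a_1]\}$, where $h$ is a history and $u\in[0,1]$. For deterministic classes it is the usual VC dimension.

Round every probability of $a_1$ down to a multiple of $1/G$, where $G=\lceil H/\beta\rceil$. Run the envelope method on the rounded class with accuracy $\epsilon-2\beta$, and return a member of $\Pi$ whose rounding was chosen.

**Theorem 4.2** *Let $\Pi$ have pseudo-dimension $d\ge1$. Theorem 4.1 holds for this procedure, with 7 replaced by 11 and with episode bound $2NJm$, for some*
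$$m=O\!\left(\frac d{\beta^2}\Big(H+\log\frac d{\beta\delta}\Big)\right).$$

The data are collected adaptively, so classical uniform convergence does not apply directly. We restore it by imagining that the episodes are read from a very large pool of trajectory trees. The pool is never built, and only the logarithm of its size enters $m$.

**Proof.** Rounding changes each value by at most $\beta$, in every POMDP. So the output is $\epsilon$-optimal whenever the rounded run is correct, and rounding the rival's output makes it $(\alpha+2\beta)$-sound for the rounded class. Also $(\alpha+2\beta)+7\beta\le\sigma(\epsilon-2\beta)$. By the termination argument, it suffices to prove (5) for the rounded class over the first $K=\lceil2^H/\beta\rceil$ rounds.

Draw $Q$ independent trajectory trees, each with one sampled child per vertex and action. Let $\hat M$ be the POMDP that follows a uniformly chosen tree. By Sauer's lemma, the rounded class has at most $\Gamma_Q=(Q2^HG+1)^d$ behaviors on these trees. Run the method on $\hat M$, and consider three sources of error.

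First, conditional on no tree being chosen twice, the run has the same law as a run on $M$. A repetition has probability at most $(Km)^2/Q$.

Second, condition on the trees and apply the finite-class argument. If $m\ge16\beta^{-2}\ln(12\Gamma_Q/\delta)$, then all estimates are within $\beta/2$ of the covered losses and rewards *in $\hat M$*, except with probability $\delta/3$.

Third, the covered loss in $\hat M$ is the average over the trees of
$$\sum_{x\text{ in the tree}}y(x)\min\big(\pi(x),\max_{i\le k}\pi_i(x)\big)\in[0,1],$$
where $y(x)$ is the loss sampled at $x$. For fixed $\pi,\pi_1,\ldots,\pi_k$, its mean is the covered loss in $M$. As these strategies vary, the resulting functions have at most $\Gamma_{2Q}^{K+1}$ behaviors on $2Q$ trees. The same holds for rewards. By the Vapnik–Chervonenkis inequality,[^4] all these averages are within $\beta/2$ of their means, except with probability $8\Gamma_{2Q}^{K+1}e^{-Q\beta^2/32}$.

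Taking $Q$ to be a sufficiently large fixed power of $KmdG/(\beta\delta)$ makes the first and third probabilities at most $\delta/3$ each. Then $\ln\Gamma_Q=O(d(H+\log(md/(\beta\delta))))$, so the stated $m$ meets the second requirement. ∎

## 5 The Mixture Method

For finite classes, a factor of $1/\beta$ can be saved by drawing a new strategy in every episode. We use exponential weights as in EXP4 [1], with downward-biased estimates in the spirit of implicit exploration [11]. The estimates take the logarithmic form used in [12]. The new ingredient is the comparison with a certificate.

Fix a rate $\eta>0$, and let $b=\lceil\log_2(J/\beta)\rceil$ and $D=\ln(2|\Pi|/\delta)$. The method keeps totals $\hat C$ and $\hat R$, initially zero. In each episode it runs a strategy drawn with probability proportional to $\exp(-\eta\hat C(\pi)/b)$. Let $p(x)$ be the mean of $\pi(x)$ under this distribution, and let $z_\pi=\eta\pi/p$. Nodes with $p=0$ are reached by no strategy in $\Pi$ and can be ignored. The totals of each $\pi$ increase by
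$$\hat c(\pi)=\frac1\eta\sum_ty_t\ln(1+z_\pi(x_t)),\qquad\hat r(\pi)=\frac1\eta\sum_tr_t\ln(1+z_\pi(x_t)).$$
After episode $k$, the method halts and returns a maximizer of $\hat R$ if
$$\min\hat C+\max\hat R\ \ge\ k(1-\epsilon)+2D/\eta .$$
It abandons the run after
$$K=\Big\lceil\frac{bD+(\epsilon/\beta)\ln(1/\delta)}{\eta\beta}\Big\rceil$$
episodes. The full method performs fresh runs $j=1,2,\ldots$, with $\eta=2^{-j}$ and with $\delta/(8j^2)$ in place of $\delta$.

**Theorem 5.1** *Let $\Pi$ be a finite class of possibly stochastic strategies, let $\beta\le\epsilon/11$, and let $\delta\le1/2$. In every POMDP, the mixture method returns a strategy that is not $\epsilon$-optimal with probability at most $\delta$. If $M$ has headroom $\sigma$ and an $(\alpha,n)$-rival with $\alpha+11\beta\le\sigma\epsilon$, then with probability at least $1-\delta$ it returns an $\epsilon$-optimal strategy within*
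$$\tilde O\!\left(\Big(n+\frac H\beta\Big)\,\frac{\log|\Pi|+(\epsilon/\beta)\log(1/\delta)}{\beta}\right)$$
*episodes. Here $\tilde O$ hides factors polynomial in $\log(1/\beta)$ and $\log\log N$.*

Taking $\beta=\Theta(\epsilon)$ gives the bound in the abstract. The difficulty in the proof is that strategies of a given scale accumulate recorded loss quickly only while that scale holds a fair share of the weight. We use a potential in which the remaining scales are negligible.

**Proof.** Consider one run. Since $\sum_ty_t\le1$, Jensen's inequality gives, for every real $\theta$ and conditionally on earlier episodes,
$$\mathbf E\,e^{\theta\eta\hat c(\pi)}\ \le\ 1+\int\ell\,p\,\big((1+z_\pi)^\theta-1\big). \tag{7}$$
The same holds with $\hat r,\rho$ in place of $\hat c,\ell$.

*Correctness.* For $\theta=1$, the right side of (7) is $1+\eta L(\pi)$. By Ville's inequality, with probability at least $1-\delta$,
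$$\hat C_k(\pi)\le kL(\pi)+D/\eta\quad\text{and}\quad\hat R_k(\pi)\le kV(\pi)+D/\eta$$
for all $k$ and $\pi$. The halting test then implies that the output has value at least $1-\epsilon-L^*=opt-\epsilon$.

*Every strategy accumulates loss.* Suppose now that $\eta\le1/(4NJ)$. We show that, with probability at least $1-\delta$, a run continued for $K$ episodes has
$$\min\hat C_K\ge K(L^*-\alpha-5\beta). \tag{8}$$
We may assume $T>0$. Partition $\Pi$ into groups $\Pi_\lambda$ by the scales of Theorem 3.1, and put
$$Z_\lambda=\sum_{\pi\in\Pi_\lambda}e^{-\eta\hat C(\pi)/b},\qquad w_\lambda=\frac{Z_\lambda}{\sum_{\lambda'} Z_{\lambda'}},\qquad\Psi=\sum_\lambda Z_\lambda^b .$$
Let $\langle\cdot\rangle_\lambda$ denote the average over $\Pi_\lambda$ under the current weights, and let a prime denote the value after one more episode. Jensen's inequality and (7) with $\theta=-1$ give
$$\mathbf E\,(Z'_\lambda/Z_\lambda)^b\le\big\langle\mathbf Ee^{-\eta\hat c(\pi)}\big\rangle_\lambda\le1-\eta\Big\langle\int\frac{\ell\,\pi p}{p+\eta\pi}\Big\rangle_\lambda .$$
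Where $\ell>0$, let $g=\min(\pi,\lambda\nu/\ell)$. Then
$$\frac{\ell\,\pi p}{p+\eta\pi}\ge\frac{\ell\,gp}{p+\eta g}\ge\ell g-\frac{\eta\,\ell g^2}p\ge\min(\ell\pi,\lambda\nu)-\frac{\eta\lambda\nu\pi}p .$$
Since $\langle\pi(x)\rangle_\lambda\le p(x)/w_\lambda$, inequality (2) yields
$$\mathbf E\,(Z'_\lambda/Z_\lambda)^b\le1-\eta\Big(T+\frac\lambda2-\frac{\eta\lambda N}{w_\lambda}\Big).$$
This is at most $1-\eta T$ when $w_\lambda\ge1/(2J)$.

Any other group has $Z_\lambda$ at most half that of the heaviest group. Such groups together hold at most a fraction $J2^{-b}\le\beta$ of $\Psi$, and their weights cannot increase. Hence
$$\mathbf E\Psi'\le\big(1-(1-\beta)\eta T\big)\Psi\le e^{-\eta(T-\beta)}\Psi .$$
Initially $\Psi\le|\Pi|^b$, and always $\Psi\ge e^{-\eta\min\hat C}$. By Markov's inequality, $\min\hat C_K\ge K(T-\beta)-bD/\eta$ with probability at least $1-\delta$. This implies (8).

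*A best strategy accumulates reward.* Let $\pi^*$ be optimal, let $z=z_{\pi^*}$, and let $\theta=\beta/\epsilon$. Define
$$\phi_a(z)=\int_0^z\big(1-(1+s)^{-a}\big)\,ds,$$
and, summing over the $K$ episodes,
$$U=\frac1\eta\sum\int\ell\,p\,\phi_{1-\theta}(z),\qquad W=\frac1\eta\sum\int\rho\,p\,\phi_{1+\theta}(z).$$
We have $(1+z)^{\pm\theta}-1=\pm\theta\,(z-\phi_{1\mp\theta}(z))$. Apply (7) with $\theta$ to the losses and with $-\theta$ to the rewards. It follows that $\exp(\theta\eta(\hat C_K(\pi^*)-KL^*+U))$ and $\exp(-\theta\eta(\hat R_K(\pi^*)-K\,opt+W))$ have mean at most 1. Since $\ln(1/\delta)/(\theta\eta)\le\beta K$, with probability at least $1-2\delta$,
$$\hat C_K(\pi^*)\le KL^*-U+\beta K,\qquad\hat R_K(\pi^*)\ge K\,opt-W-\beta K.$$
The first inequality and (8) give $U\le K(\alpha+6\beta)$.

The function $a\mapsto\phi_a(z)$ is concave and vanishes at 0. So $\phi_{1+\theta}\le\kappa\phi_{1-\theta}$, where $\kappa=\frac{1+\theta}{1-\theta}\le1+3\theta$. By (1), $W\le\kappa\frac{1-\sigma}\sigma U$. Combining these bounds, and using $\alpha+6\beta\le\epsilon$,
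$$\frac{\min\hat C_K+\max\hat R_K}K\ \ge\ 1-\frac{\kappa(\alpha+6\beta)}\sigma\ \ge\ 1-\frac{\alpha+9\beta}\sigma\ \ge\ 1-\epsilon+2\beta .$$
As $D/\eta\le\beta K$, the run halts by episode $K$.

Finally, the first run with $2^j\ge4NJ$ has $2^j\le8NJ$, and the run lengths grow geometrically. The probability that this run fails to halt, or that any run returns a wrong answer, is at most $3\delta/8+\sum_j\delta/(8j^2)<\delta$. ∎

## 6 Lower Bounds

We now show that the ratio in Theorem 5.1 and our two hypotheses on the rival are unavoidable. Each lower bound applies to planners with full access.

### 6.1 The Ratio

**Theorem 6.1** *For every $d\geq1$ and $\epsilon\le1/64$, there are a class with $\log|\Pi|=O(d\log(d/\epsilon))$, a number $n\ge1/\epsilon$, and a family of POMDPs with $H=2$ and headroom $1/2$, with the following properties. Each member has an $(\epsilon/4,n)$-rival with episodic access. Every $\epsilon$-sound planner has cost $\Omega(nd/\epsilon)$ on some member.*

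**Proof.** Let $|A|=\lceil d/\epsilon\rceil^2$ and $(c_1,c_2)=(0,1)$. The first step leads to a uniformly random observed state $(i,u)\in[d]\times[Z]$. The strategy $\pi_g$, for $g:[d]\to A$, takes a fixed first action and then plays $g(i)$. A member of the family is a table of rewards $r(i,u,a)\in\{0,1/2\}$.

The rival knows the table. It runs $\Theta(|A|/\epsilon)$ episodes with the fixed first action and a uniform second action. If any reward contradicts the table, it never halts. Otherwise it returns the strategy with the best average table entry on the observations drawn.

To check soundness, consider any POMDP. If a contradiction has probability above $\epsilon/(16|A|)$ per episode, one is seen with probability at least $9/10$. If not, each true value is within $\epsilon/16$ of the corresponding expected table entry. Since $\log|\Pi|/\epsilon^2=O(|A|/\epsilon)$, Hoeffding's inequality puts all the averages within $\epsilon/16$ of these expectations with probability at least $9/10$. So the rival is $\epsilon/4$-sound, with $n=\Theta(|A|/\epsilon)$.

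For the lower bound, draw $g^*$ uniformly. Independently for each entry, set $r(i,u,a)=1/2$ with probability $1/2+16\epsilon\,\mathbf 1\{a=g^*(i)\}$. For large $Z$, with probability $0.99$ all averages over $u$ are within $\epsilon/2$ of their means. An $\epsilon$-optimal $\pi_g$ then agrees with $g^*$ on at least $3d/4$ indices. So an $\epsilon$-sound planner with cost at most $n'$ on every member, stopped after $n'$ calls, gets more than half of the indices right in expectation.

Fewer than $d/10$ indices receive more than $10n'/d$ second-step calls. Fix $i$, and abort the planner when it tries to exceed this number at $i$. Let $P_a$ be the law of the run when $g^*(i)=a$, and let $P_0$ be its law when no action is favored at $i$. Each call reveals at most one entry, so $\sum_a\mathrm{KL}(P_0\|P_a)=O(\epsilon^2n'/d)$. By Pinsker's inequality, the aborted planner identifies $g^*(i)$ with probability at most $1/|A|+O(\epsilon\sqrt{n'/(d|A|)})$. Hence $n'=\Omega(d|A|/\epsilon^2)$. ∎

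Thus the factor $\log|\Pi|/\epsilon$ is optimal up to logarithms. For infinite classes, we do not know whether the extra factor of $1/\epsilon$ in Theorem 4.2 is needed.

### 6.2 The Accuracy of the Rival

With $\beta$ small enough, our upper bounds apply to every $\alpha<\sigma\epsilon$. Above this threshold the gap is exponential.

**Theorem 6.2** *Fix $\sigma,\epsilon\in(0,1)$ and $\alpha>\sigma\epsilon$. For each $H\geq2$ there are a class of $2^{H-1}$ strategies and a family of POMDPs with headroom $\sigma$, each having an $(\alpha,O(H))$-rival with episodic access, such that every $\epsilon$-sound planner has cost $\Omega(2^H)$ on some member.*

**Proof.** Choose $p$ with $\epsilon<p<\min(1,\alpha/\sigma)$, and let $c_H=1$. The first observation is "lock" with probability $p$. For $w\in\{0,1\}^{H-1}$, the strategy $\pi_w$ plays 0 first. It then plays $w$ if it saw "lock", and zeros otherwise. The POMDP $M_w$ pays $1-\sigma$ for playing $w$ after "lock", and pays nothing else.

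In any POMDP,
$$opt-V(\pi_w)\le\mathbf E^{\pi_w}\big[\mathbf 1\{\text{lock}\}(1-r_H)\big],$$
because the strategies coincide in the absence of "lock". In $M_w$ the right side equals $p\sigma<\alpha$. The rival estimates it from $O((\alpha-p\sigma)^{-2})$ episodes, and returns $\pi_w$ only if the estimate is at most $(\alpha+p\sigma)/2$.

Let $M'_w$ pay 1 instead of $1-\sigma$, so that only $\pi_w$ is $\epsilon$-optimal there. Let $M_0$ pay nothing. Runs on $M_w$, $M'_w$ and $M_0$ agree until the paying call is made. For uniform $w$, a run of $n'$ calls on $M_0$ makes that call or returns $\pi_w$ with probability at most $(n'+1)/2^{H-1}$. A planner with cost at most $n'$ on every $M_w$ therefore errs on some $M'_w$ with probability at least $0.9-(n'+1)/2^{H-1}$. ∎

### 6.3 Visible States with Atoms

If a rival may see and set the state of a POMDP that is not diffuse, then no planner is instance optimal, even up to a polynomial.

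**Theorem 6.3** *For infinitely many $H$, there are a class with $\log_2|\Pi|\le H$ and a family of finite POMDPs with headroom 1, with the following properties. For every $\alpha>0$, each member has an $\alpha$-sound full-access planner of cost $\mathrm{poly}(H/\alpha)$. Every $\frac12$-sound planner has cost $2^{\Omega(\sqrt H)}$ on some member.*

**Proof.** There are $q$ stages and one final step, with $H=q(2q+1)+1$ and $c_H=1$. Observations are constant. A stage begins at a *junction*. There, each of the two actions leads to its own binary tree of depth $2q$, which is descended by fair coin flips. The leaves are the next junctions. The strategy $\pi_w$, for $w\in\{0,1\}^q$, plays $w_j$ at the start of stage $j$ and plays 0 elsewhere.

In $M_0$, all leaves are distinct and all rewards are zero. In $M_w$, the final junctions reached by $\pi_w$ pay 1 instead. A member $M$ of the family has zero rewards, and at each junction the leaves of the two trees are identified through a bijection. In all these POMDPs the states have distinct names from a very large set. Unused names are dummy states that pay nothing and lead to a fixed dummy state in the next layer.

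In $M$, every $\pi_w$ reaches the uniform distribution on the junctions of each stage. So at step $t$, its state-action law is at most twice the law $\mu_t$ obtained from a uniformly random $w$. A planner that knows $M$ can estimate, for each $t$, the $\mu_t$-average total variation distance between the simulator's answers and those of $M$. (A call on a nonexistent state counts as distance 1.) Each call to $M$ has at most two outcomes, so $\mathrm{poly}(H/\alpha)$ calls suffice to distinguish distance 0 from distance above $\alpha/(2H)$ at all steps. The planner returns an arbitrary strategy if every test passes. This is sound: if all these distances are at most $\alpha/(2H)$, a step-by-step coupling with $M$ shows that every $\pi_w$ has value at most $\alpha$.

For the lower bound, choose the bijections and names uniformly. Apart from an event of arbitrarily small probability, a planner making $n'$ calls never guesses the name of an unseen real state. Its runs on $M$ and $M_0$ can then be coupled to agree until it reaches two identified leaves, which has probability at most $n'^2/4^q$. As in Theorem 6.2, a planner with cost at most $n'$ on every $M$ errs on some $M_w$ with probability at least
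$$0.9-n'^2/4^q-(n'+1)/2^q-o(1).$$
Hence $n'=\Omega(2^q)$. ∎

## Footnotes

[^1]: Discounted return corresponds to $c_t\propto\gamma^{t-1}$, after shifting the rewards and truncating at the $\epsilon$-horizon time. We take $\epsilon\le 1$. All spaces are standard Borel, and infinite classes satisfy the usual measurability conditions of VC theory.

[^2]: Individual rewards may attain their caps. For example, a terminal reward in $\{0,1\}$ has headroom $\sigma$ if no history makes success more likely than $1-\sigma$.

[^3]: Ville's inequality states that a nonnegative supermartingale started at 1 ever reaches $u$ with probability at most $1/u$.

[^4]: We use two standard facts (see [14]). A class of VC dimension $d$ has at most $(q+1)^d$ behaviors on $q$ points. If a class of $[0,1]$-valued functions has at most $\Gamma$ behaviors on any $2Q$ points, and $Q\xi^2\ge2$, then all its averages over $Q$ i.i.d. points are within $\xi$ of their means, except with probability $4\Gamma e^{-Q\xi^2/8}$.
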